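# Can Parameter-Free Stochastic Optimization Be Free of the Confidence Level?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuned projected SGD satisfies its high-probability bound for every failure probability $\delta$ at once, whereas parameter-free methods with comparable bounds take $\delta$ as an input. We ask whether this input can be removed. For non-convex problems, and for convex problems with noisy function values, it can. For convex problems with only stochastic gradients it cannot, even when the noise level is known. If the distance to a minimizer is known up to a factor $\rho$, a $T$-query bound that grows as $\log^q(1/\delta)$ costs a factor $\Theta_q(\min\{\rho^{1/(2q)},\sqrt T\})$. More generally, for $\delta$ below $1/\mathrm{polylog}\,\rho$, we determine up to universal constants which functions of the distance, the noise level and $\delta$ can be the guarantee of a single algorithm. One inequality is necessary and sufficient. The matching algorithm is accelerated and needs neither the Lipschitz constant nor the smoothness constant.

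## 1 Introduction

A parameter-free method should compete with a tuned one while knowing only crude ranges for the problem parameters. Attia and Koren (2024) examined when this is possible. They showed that grid search suffices for non-convex objectives, and for convex objectives with noisy function values. With convex objectives and gradients alone, either the noise level or the distance to a minimizer must be known up to a factor of about $\sqrt T$.

Their framework gives the algorithm two more numbers: the horizon $T$ and the failure probability $\delta$. They point out that doubling removes the first. The second is used by all three of their algorithms, and by other high-probability parameter-free methods (Carmon and Hinder, 2022; Zhang and Cutkosky, 2022; Ivgi et al., 2023; Kreisler et al., 2024). The benchmark has no such input. Given the distance $D$, projected SGD has a noise error of order $D\sigma\sqrt{\log(1/\delta)/T}$ for every $\delta$.

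Can a parameter-free method do the same, and if not, what can it guarantee?

The answer divides along the same three settings. In the first two, $\delta$ is easy to remove. In the third, the distance and the confidence level are in conflict. The tuned rate contains the product $D\sqrt{\log(1/\delta)}$. We show that a method that knows neither factor can achieve exactly the bounds obtained by splitting this product with Young's inequality.

To treat unknown noise as well, we allow the desired guarantee to be any monotone function of distance, noise and confidence. Two one-dimensional examples restrict this function. Our main result is that there are no other restrictions, in any dimension.

### 1.1 Summary of contributions

Write $u=\ln(1/\delta)$ and $\rho=D_{\max}/D_{\min}$.

**Non-convex setting, and convex setting with function values: $\delta$ is not needed.** Simple variants of grid search match the tuned rates for all $\delta$ at once, up to logarithmic factors and, in the convex case, the usual value-noise term (Propositions 1 and 2).

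**Convex setting with gradients only: all attainable guarantees.** Suppose we want error $\epsilon(D,\sigma,u)$ for every distance $D$, noise bound $\sigma$ and $u\ge u_0$, where $u_0\gtrsim\log\log\rho$. Up to universal constants and the noiseless part of the rate, this is possible if and only if

$$
\epsilon(D,s,u_0)+\epsilon(D_{\min},\sigma,u)\ \ge\ D\Big(s\sqrt{\frac uT}+\frac{\sigma u}{T}\Big)\qquad\text{for all } D,\ u \text{ and } s\le\sigma \tag{1}
$$

(Theorems 1 and 2).

**The price of an unknown confidence level is polynomial.** With known noise, a dependence $u^q$ on the confidence costs a factor $\Theta_q(\min\{\rho^{1/(2q)},\sqrt T\})$ (Corollary 1). So no method is parameter-free in the sense of Attia and Koren at all confidence levels at once. Corollary 2 gives the whole frontier for known noise, and Corollary 3 gives the price when the noise is uncertain too.

### 1.2 Additional related work

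**Limits of adaptivity.** The closest work is that of Carmon and Hinder (2024). They prove that an unknown distance costs $\Omega(\sqrt{\log\rho})$ in expectation and $\Omega(\sqrt{\log\log\rho})$ at constant probability. They, Attia and Koren (2024), and Khaled and Jin (2024) show that the cost becomes polynomial when the noise scale is also unknown. Each of these results fixes one performance criterion. Our hard instances adapt their two-point and rare-outlier constructions to unequal confidence levels. The main new step is the converse.

**Upper bounds.** Kreisler et al. (2024) obtain accelerated parameter-free rates for a given $\delta$. Zhao et al. (2026) remove the need for valid ranges, using function values in the convex case, and also assume that $\delta$ is given. Lawrence et al. (2025) use access to entire sample functions. In online learning, conjugate functions describe trade-offs between regret bounds (McMahan and Orabona, 2014; Cutkosky and Mhammedi, 2024). Those results concern regret rather than tail probabilities.

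**Dependence on the confidence level.** Devroye et al. (2016) separate mean estimators that know $\delta$ from those that do not, under heavy tails. Our noise is bounded. Zhang and Cutkosky (2022) observe that the large iterates of parameter-free learners obstruct concentration. Proposition 24 of arXiv:2612.11644 rules out optimal confidence-independent tuning of averaged constant-stepsize methods on an unbounded domain. Our lower bound applies to all algorithms.

**Borrowed tools.** Our base method is UniXGrad (Kavis et al., 2019; see also Cutkosky, 2019). Bisection over scales follows Carmon and Hinder (2022), and backtracking follows Feige et al. (1994). Summed gradients serve as evidence about the distance in Defazio and Mishchenko (2023). Summation by parts against a running maximum is used by Ivgi et al. (2023).

## 2 Preliminaries

**Notation.** Norms are Euclidean. The symbols $C$, $O$ and $\Theta$ refer to universal constants unless subscripted. The initial point is the origin.

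### 2.1 Optimization setup

The objective $f:\mathbb R^d\to\mathbb R$ is differentiable. A query at $w$ returns a fresh sample $\tilde g(w)$ with mean $\nabla f(w)$ and $\|\tilde g(w)-\nabla f(w)\|\le\sigma$. Only in Section 4.1 may we also query unbiased function values, whose noise is bounded by $\sigma_0$.

Outside Section 3, $f$ is convex with a minimizer $w^\star$, and the *error* of $w$ is $f(w)-f(w^\star)$. The function is $G$-Lipschitz and $\beta$-smooth, where one of the two constants may be infinite. The noiseless rate after $n$ steps is

$$\Phi(D,n)=\min\{GD/\sqrt n,\ \beta D^2/n^2\}.$$

### 2.2 Parameter-free algorithmic setup

Algorithms know $T$ and a range $0<D_{\min}\le D_{\max}$. Put

$$K=\lceil\log_2\rho\rceil+3,\qquad m=\lceil\log_2K\rceil+1,\qquad R_k=2^kD_{\min}\quad(0\le k\le K).$$

Thus $m$ is doubly logarithmic in $\rho$.

Fix $u_0\in[1,T]$. A *profile* is a function
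$$\epsilon:[D_{\min},D_{\max}]\times[0,\infty)\times[u_0,T]\to[0,\infty]$$
that is nondecreasing in each argument. An algorithm with at most $T$ queries *meets $\epsilon$ with noiseless term $\phi$* if, for every $(D,\sigma,u)$ and every problem with $\|w^\star\|\le D$ and noise bound $\sigma$, its output satisfies

$$\Pr\big(f(\bar w)-f(w^\star)>\epsilon(D,\sigma,u)+\phi\big)\le e^{-u}.$$

Infinite values encode prior knowledge. Knowing a bound $\sigma_{\max}$ means $\epsilon=\infty$ for $\sigma>\sigma_{\max}$. Knowing $\delta$ means $\epsilon=\infty$ for $u>u_0$.

A profile is *admissible* if it satisfies (1). Its *price* $\Gamma(\epsilon)$ is the infimum of the factors $P>0$ for which $P\epsilon$ is admissible.

### 2.3 Tuned benchmark

A *run* with radius $R$ and length $n$ is the following version of UniXGrad. It makes $3n$ queries. Let $A_t=t(t+1)/2$, $y_0=\bar x_0=0$ and $Q_0=0$. Let $\operatorname{prox}_t(v)$ be the least-norm minimizer of $t\,v\cdot x+\frac{Q_{t-1}}{2R}\|x-y_{t-1}\|^2$ over $\|x\|\le R$. For $t=1,\dots,n$:

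1. Query $p_t=\tilde g\big((A_{t-1}\bar x_{t-1}+ty_{t-1})/A_t\big)$.
2. Set $x_t=\operatorname{prox}_t(p_t)$ and $\bar x_t=(A_{t-1}\bar x_{t-1}+tx_t)/A_t$.
3. Query twice at $\bar x_t$, obtaining $g_t$ and $g_t'$.
4. Set $y_t=\operatorname{prox}_t(g_t)$ and $Q_t^2=Q_{t-1}^2+t^2\|g_t-p_t\|^2$.

The run outputs $\bar x_n$ and records

$$\bar g=\frac1{A_n}\sum_t tg_t,\qquad h=\Big(\|\bar g\|+\frac1{RA_n}\sum_t tg_t\cdot x_t\Big)_+,\qquad \hat\sigma=\frac12\max_t\|g_t-g_t'\|.$$

Note that $\hat\sigma\le\sigma$ always. For the analysis, let $\xi_t=g_t-\nabla f(\bar x_t)$ and $N=A_n^{-1}\sum_t t\,\xi_t\cdot(w^\star-x_t)$. The next lemma is proved in Appendix A.

**Lemma 1.** *If $\|w^\star\|\le D$, every run satisfies*

$$f(\bar x_n)-f(w^\star)+(R-D)\|\bar g\|\le Rh+N, \tag{2}$$

$$h\le \frac{28\sigma}{\sqrt n}+\min\Big\{\frac{28G}{\sqrt n},\frac{210\beta R}{n^2}\Big\}. \tag{3}$$

The martingale $N$ has increments bounded by $2\sigma(R+D)/n$. By Azuma's inequality, for each $u\ge1$, a run with $D\le R\le2D$ has error

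$$O\big(\Phi(D,n)+D\sigma\sqrt{u/n}\big) \tag{4}$$

with probability at least $1-e^{-u}$. This is our benchmark, and it does not use $u$.

## 3 Non-convex Optimization without the Confidence Level

Let $f$ be $\beta$-smooth with $\beta\in[\beta_{\min},\beta_{\max}]$, and let $F=f(0)-\inf f<\infty$. Consider the $J$ pairs $(\eta,M)$ of powers of two with $1/(2\beta_{\max})\le\eta\le1/\beta_{\min}$ and $1\le M\le T$. Assume $T'=\lfloor T/(2J)\rfloor\ge1$.

For each pair with $M\le T'$, take $M$ SGD steps with stepsize $\eta$ and batch size $\lfloor T'/M\rfloor$. Keep the iterate whose minibatch gradient is shortest. Then average $T'$ fresh gradients at each kept point, and return the point with the shortest average.

**Proposition 1.** *For every $u\ge1$, with $v=u+\ln(2T)$, with probability at least $1-e^{-u}$,*

$$\|\nabla f(\bar w)\|^2=O\Big(\frac{\beta F+\sigma^2v}{T'}+\sigma\sqrt{\frac{\beta Fv}{T'}}\Big).$$

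*Proof.* An average of $b$ samples has noise exceeding $\sigma\sqrt{2v/b}$ with probability at most $2e^{-v}$ (Pinelis, 1994). There are at most $T$ averages, so with probability at least $1-e^{-u}$ none does.

Take $\eta\in(1/(2\beta),1/\beta]$. The minibatch noise is then at most $\omega=2\sigma\sqrt{vM/T'}$. By smoothness, a step along a minibatch gradient $g$ with $\|g\|\ge4\omega$ decreases $f$ by at least $\eta\|g\|^2/4$. The kept point therefore has squared gradient norm $O(\beta F/M+\sigma^2vM/T')$. The best $M$ gives the claimed bound, and the final selection adds $O(\sigma^2v/T')$. ∎

## 4 Convex Optimization without the Confidence Level

### 4.1 Optimization with noisy function values

Assume $n=\lfloor T/(4K+4)\rfloor\ge1$. Perform one run of length $n$ at each radius $R_k$. Average $n$ value queries at each output, and return the output with the smallest average.

**Proposition 2.** *Let $D\in[D_{\min},D_{\max}]$ bound $\|w^\star\|$. For every $u\ge1$, with probability at least $1-e^{-u}$ the error is*

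$$O\Big(\Phi(D,n)+D\sigma\sqrt{u/n}+\sigma_0\sqrt{(u+\ln K)/n}\Big).$$

*Proof.* One radius lies in $[D,2D]$, so (4) applies to it. By Hoeffding's inequality and a union bound, all value averages are accurate to within the last term. Allow failure probability $e^{-u}/2$ for each of the two events. ∎

In both propositions, the cost of selecting a wrong candidate does not depend on how far away it is. With convex objectives and gradients alone, this is no longer true.

### 4.2 Optimization with stochastic gradients alone

By (2), a large average gradient means that either the radius is too small or the noise was unusual. The profile determines how much evidence we require before increasing the radius. Define

$$\tau(R,s)=\inf\Big\{\frac{\epsilon(D',s,u_0)}{D'}:\ D'\in[D_{\min},D_{\max}],\ D'\ge R/4\Big\},$$

with $\inf\emptyset=\infty$. Let $C_0=6\cdot10^4$; we do not optimize constants. A run at index $k$, meaning at radius $R_k$, has *threshold* and *score*

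$$\theta=6\big(h+C_0\,\tau(R_k,\hat\sigma)\big),\qquad S=\max\{\|\bar g\|,\theta\}.$$

It is *short* if $\|\bar g\|>\theta$ or $k=0$, and *long* otherwise. Runs at index $K$ are long, since $R_K>4D_{\max}$. A *bracket* consists of a short run at an index $a$ and a long run at an index $b>a$.

> **Algorithm 1: Backtracking radius search**
>
> **Input:** $T$, $D_{\min}$, $D_{\max}$ and a profile $\epsilon$. Every run is fresh and has length $n=\lfloor T/(42m)\rfloor$.
>
> Start with an empty stack of brackets. Until $3m$ pairs are recorded, perform the first applicable step:
>
> 1. If the stack is empty, run at $0$ and at $K$, and push this bracket.
> 2. If the top bracket $(a,b)$ has $b=a+1$, record its two runs as a pair and pop it.
> 3. Run at $\lfloor(a+b)/2\rfloor$. If this run is short, also run at $b$; otherwise also run at $a$.
>    - If the two new runs have different labels, push them as a bracket.
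>    - Otherwise the new endpoint run disagrees with the top bracket's run at the same index. Record these two as a pair and pop.
>
> From each pair take the run with the smaller score, its *winner*. Among the $3m$ winners, mark the $m$ with the largest $S$ and the $m$ with the largest $RS$. Break all ties by order of creation.
>
> **Return** the average output of the unmarked winners.

**Theorem 1.** *Let $T\ge42m$ and $u_0\ge m$. If $\epsilon$ is admissible, Algorithm 1 meets $C\epsilon$ with noiseless term $C\,\Phi(D,T/m)$.*

The theorem includes the case of known $\delta=e^{-u_0}$. There, the profile $D\sigma\sqrt{u_0/T}+D\sigma_{\max}u_0/T$ for $\sigma\le\sigma_{\max}$ is admissible. This gives the rates of Attia and Koren (2024, Theorems 3 and 5) and Kreisler et al. (2024) with only doubly logarithmic overhead, although we use $D_{\max}$ and a global noise bound.

Some restriction on $u_0$ is necessary, by the constant-probability lower bound of Carmon and Hinder (2024).

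For the proof, fix a problem and a triple $(D,\sigma,u)$. Write

$$W(s)=s\sqrt{u/T}+\sigma u/T.$$

We need the following concentration bound, proved in Appendix B. Its leading term uses the *observed* noise $\hat\sigma$, and it loses no logarithmic factor.

**Lemma 2.** *Let $m\le u\le T$. Consider at most $14m$ runs of length $n\ge T/(84m)$, with adaptively chosen radii. There are random variables $\nu_i\ge0$ such that the $i$th run, whose radius we denote by $R^{(i)}$, satisfies*

$$N_i\le\nu_i\,(R^{(i)}+D)\,W(\hat\sigma_i),$$

*and $\sum_i\nu_i\le C_0m$ with probability at least $1-e^{-u}$.*

*Proof of Theorem 1.*

**Query count.** Each bracket on the stack has at most half the width of the one below it, rounded up. So the stack has height at most $m$. Every pop records one pair, so there are $3m$ pops and at most $4m$ pushes. This takes at most $14m$ runs and $42mn\le T$ queries. Also $n\ge T/(84m)$.

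The recorded pairs are disjoint. Each consists of a short run at some radius $R$ and a long run at radius $R$ or $2R$.

**Consequences of admissibility.** Let $E=\epsilon(D,\sigma,u)$, which we may assume finite. For every run, with $\tau=\tau(R,\hat\sigma)$,

$$DW(\hat\sigma)\le DW(\sigma)\le2E,\qquad RW(\hat\sigma)\le R\tau+4E,\qquad D\tau\le E\ \text{ if }R\le4D. \tag{5}$$

The first claim is (1) with $s=\sigma$. For the second, (1) gives $W(\hat\sigma)\le\epsilon(D',\hat\sigma,u_0)/D'+4E/R$ for each $D'$ in the definition of $\tau$. For the third, take $D'=D$ in that definition.

Assume from now on that $\sum_i\nu_i\le C_0m$. Call a run *good* if its $\nu$ is at most $C_0$. At most $m$ runs are not good.

**Short runs.** Consider a good short run with $R\ge2D$. Its index is not $0$, so $S=\|\bar g\|>\theta$. By (2) and (5),

$$\tfrac12RS\le Rh+\tfrac32C_0(R\tau+4E)\le\tfrac14R\theta+6C_0E.$$

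Hence $RS\le24C_0E$.

**Long runs.** A long run with $R\le4D$ has $DS=D\theta\le6Dh+6C_0E$. Since $u\ge m$,

$$D\sigma/\sqrt n\le\sqrt{84}\,DW(\sigma)=O(E).$$

So (3) gives $DS=O(E+\Phi(D,T/m))$.

Choose $E'=O(E+\Phi(D,T/m))$ to be at least $E$ and at least both of these bounds, on $RS$ and on $DS$.

**Winners.** The winner of a pair of good runs satisfies

$$(R+D)S\le5E'. \tag{6}$$

To see this, let $R'$ be the radius of the short run.

- If $R'\ge2D$, then $R+D\le\frac52R'$, and the short run has score at most $E'/R'$.
- If $R'<2D$, then both radii are below $4D$, and the long run has score at most $E'/D$.

Thus at most $m$ winners violate (6). Every unmarked winner has $DS\le5E'$. Otherwise it and the $m$ winners marked for their $S$ would all violate (6). In the same way, it has $RS\le5E'$.

**Output.** By (2), (5) and $h,\tau,\|\bar g\|\le S$, the error of an unmarked winner, good or not, is at most

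$$(R+D)S+\nu(RS+6E)\le10E'+11\nu E'.$$

At least $m$ winners are unmarked, so their average $\nu$ is at most $C_0$. By convexity, the returned point has error at most $(10+11C_0)E'$. ∎

For $u=T$ we may take every $\nu_i=1$, because $N\le(R+D)\sigma$. The bound at $u=T$ therefore holds surely, and covers all $\delta<e^{-T}$.

### 4.3 Information-theoretic limits

Admissibility is necessary even when the noiseless term does not decay with $T$.

**Theorem 2.** *Let $u_0\ge1$. If a possibly randomized algorithm meets $\epsilon$ with noiseless term $\Phi(D,1)/16$, then $960\,\epsilon$ is admissible. This holds in dimension one, even if the algorithm is told $G$ and $\beta$.*

Since $\Phi(D,T/m)\le\sqrt{m/T}\,\Phi(D,1)$, the two theorems match when $u_0\ge m$ and $T/m$ exceeds a universal constant. **The smallest multiple of a profile $\epsilon$ that can be met is then $\Theta(\Gamma(\epsilon))\cdot\epsilon$.**

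**Lemma 3.** *Let $D\in[D_{\min},D_{\max}]$ and $u\in[1,T]$. In each case below, with $\Delta>0$, there are two convex problems on $\mathbb R$: a far one minimized at $D$ and a near one minimized at $-D_{\min}$. Both are $\Delta$-Lipschitz and $(\Delta/D)$-smooth.*

*(a) $\Delta=s\sqrt{u/T}/20$, and both have noise bound $s$.*

*(b) $\Delta=\sigma u/(40T)$, the far one is noiseless, and the near one has noise bound $\sigma$.*

*Every $T$-query algorithm has error at least $\Delta D/8$ either with probability above $e^{-1}$ on the far problem, or with probability above $e^{-u}$ on the near problem.*

*Proof.* Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. The far and near objectives are

$$f_1(w)=\Delta D\,H\Big(\frac{w-D}D\Big),\qquad f_0(w)=\Delta D\,H\Big(\frac{w+D_{\min}}D\Big).$$

Then $b=f_0'-f_1'$ takes values in $[0,2\Delta]$. We construct oracles whose laws at every $w$ satisfy $\chi^2(P_{1,w}\,\|\,P_{0,w})\le u/(16T)$.

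In case (a), oracle $j$ returns $s/2$ with probability $\pi_j=\frac12+f_j'(w)/s$, and $-s/2$ otherwise. It is unbiased with noise at most $s$. Since $\pi_j\in[0.45,0.55]$,

$$\chi^2=\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le5\Big(\frac{2\Delta}s\Big)^2=\frac u{20T}.$$

In case (b), let $\pi=u/(20T)$. The far oracle returns $f_1'(w)$. The near oracle returns $f_1'(w)+b(w)/\pi$ with probability $\pi$, and $f_1'(w)$ otherwise. It is unbiased with noise at most $2\Delta/\pi=\sigma$, and $\chi^2\le\pi/(1-\pi)\le u/(19T)$.

Let $P_0,P_1$ be the laws of the whole interaction. By successive conditioning, the likelihood ratio has second moment at most $(1+u/(16T))^T\le e^{u/16}$ under $P_0$.

Let $B=\{\bar w>D/2\}$. The near error is at least $\Delta D/8$ on $B$, and the far error is at least $\Delta D/8$ off $B$. If the conclusion failed, Cauchy–Schwarz would give

$$(1-e^{-1})^2\le P_1(B)^2\le e^{u/16}P_0(B)\le e^{-15/16}.$$

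This is false: the left side exceeds $0.399$ and the right side is below $0.392$. ∎

*Proof of Theorem 2.* Fix $D$, $u$ and $s\le\sigma$. On the problems of Lemma 3, the noiseless term is at most $\Delta D/16$. The far problem is covered by $\epsilon(D,s,u_0)$ and the near problem by $\epsilon(D_{\min},\sigma,u)$. So one of these two numbers is at least $\Delta D/16$. Using both cases, their sum is at least

$$\frac D{16}\max\Big\{\frac{s\sqrt{u/T}}{20},\frac{\sigma u}{40T}\Big\}\ge\frac D{960}\Big(s\sqrt{\frac uT}+\frac{\sigma u}T\Big).\qquad∎$$

### 4.4 The price of an unknown confidence level

We start with a known noise bound $\sigma>0$. Profiles are then taken to be constant in the noise argument up to $\sigma$ and infinite beyond it. Where the left side of (1) is finite, its right side is at most $2D\sigma\sqrt{u/T}$.

**Corollary 1.** *Let $q\ge\frac12$, $T\ge42m$ and $m\le U\le T$. Consider algorithms that, for every problem with $\|w^\star\|\in[D_{\min},D_{\max}]$ and every $u\in[1,U]$, have error at most*

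$$P\,\frac{\|w^\star\|(G+\sigma)}{\sqrt T}\,u^q$$

*with probability at least $1-e^{-u}$. The best possible $P$ is $\Theta_q(\min\{\rho^{1/(2q)},\sqrt U\})$.*

*Proof.* Apply Lemma 3(a) with $D=D_{\max}$, $s=\sigma$ and $u=\min\{\rho^{1/q},U\}$. Both problems have $G\le\sigma$. The error promised for the far problem at level $1$, and for the near problem at level $u$, is at most $2PD_{\max}\sigma/\sqrt T$. This must be at least $\Delta D_{\max}/8$, so $P\ge\sqrt u/320$.

For the upper bound take $u_0=m$. Use the profile equal to $D\sigma/\sqrt T$ at $u=m$, to $(D+D_{\min}u^q)\sigma/\sqrt T$ for $m<u\le U$, and to $\infty$ for $u>U$. Its price is at most

$$2\max\Big\{\sqrt m,\ \sup_{1\le u\le U}\frac{\rho\sqrt u}{\rho+u^q}\Big\}\le2\max\big\{\sqrt m,\ \min\{\rho^{1/(2q)},\sqrt U\}\big\}.$$

We have $m\le U$ and $m=O_q(\rho^{1/q})$. Apply Theorem 1, using the guarantee at $m$ for all $u<m$. ∎

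Taking $U=T$ and $\rho=T^q$ forces $P=\Omega(\sqrt T)$. Hence no algorithm matches the tuned rate up to a factor polylogarithmic in $\rho$, $T$ and $1/\delta$ for all $\delta$.

Two simple strategies mark the ends of the trade-off. One can tune for the largest distance and pay $\rho$. This is optimal for sub-Gaussian tails ($q=\frac12$) when $\rho\le\sqrt U$. One can instead tune for the smallest failure probability and pay $\sqrt U$. This is optimal as soon as $\rho\ge U^q$.

The rest of the frontier is given by Young's inequality. For a nondecreasing $\psi\ge0$ on $[D_{\min},D_{\max}]$, let $\psi^*(v)=\sup_D\,(Dv-\psi(D))_+$.

**Corollary 2.** *Let $\sigma$ be known, $u_0\ge m$ and $T\ge42m$. For every such $\psi$, Theorem 1 achieves, up to a universal constant, the profile*

$$\frac{\sigma}{\sqrt T}\big(\psi(D)+\psi^*(\sqrt u)\big).$$

*Conversely, every profile that can be met as in Theorem 2 is, at noise level $\sigma$, at least a universal constant times one of these.*

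*Proof.* Since $\psi(D)+\psi^*(\sqrt u)\ge D\sqrt u$, twice the displayed profile is admissible.

For the converse, Theorem 2 lets us assume that $\epsilon$ is admissible. Put $\psi(D)=\sqrt T\epsilon(D,\sigma,u_0)/\sigma$. Then (1) gives $\psi^*(\sqrt u)\le\sqrt T\epsilon(D_{\min},\sigma,u)/\sigma$. By monotonicity, the displayed profile is at most $2\epsilon(D,\sigma,u)$. ∎

For example, let $D_{\min}=1$ and consider the familiar parameter-free dependence $\psi(D)=PD\sqrt{\ln(eD)}$. Choosing $D=e^{u/(4P^2)-1}$, whenever this lies in the range, gives $\psi^*(\sqrt u)\ge\frac{\sqrt u}{2e}\,\delta^{-1/(4P^2)}$. So any method with this dependence on the distance has worst-case error growing polynomially in $1/\delta$ over the corresponding confidence levels, even though the noise is bounded.

Finally, let the noise be uncertain too.

**Corollary 3.** *Let $q\in[1,\infty]$, $\kappa=\sigma_{\max}/\sigma_{\min}\ge1$ and $\bar T=T/u_0$. Let*

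$$\epsilon(D,\sigma,u)=\frac{D\max\{\sigma,\sigma_{\min}\}}{\sqrt{\bar T}}\Big(\frac u{u_0}\Big)^q$$

*for $\sigma\le\sigma_{\max}$, and $\epsilon=\infty$ otherwise. Then*

$$\Gamma(\epsilon)=\Theta\bigg(\min\Big\{\rho^{1/(2q)},\sqrt{\bar T}\Big\}+\frac{\min\{\rho,\ \rho^{1/q}\kappa^{1-1/q},\ \kappa\bar T\}}{\sqrt{\bar T}}\bigg).$$

*Proof.* Put $v=u/u_0\in[1,\bar T]$. At the loss of a factor of two, treat the two terms on the right of (1) separately. Both ratios to the left side are largest at $D=D_{\max}$.

The first is largest at $s=\sigma=\sigma_{\max}$, where it equals $\rho\sqrt v/(\rho+v^q)$. The second is largest at $s=0$ and $\sigma=\sigma_{\max}$, where it equals $\bar T^{-1/2}\rho\kappa v/(\rho+\kappa v^q)$.

Within a factor of two, these are $\min\{\sqrt v,\rho v^{1/2-q}\}$ and $\bar T^{-1/2}\min\{\kappa v,\rho v^{1-q}\}$. They are maximized at $v=\rho^{1/q}$ and $v=(\rho/\kappa)^{1/q}$ respectively, each clipped to $[1,\bar T]$. For $q=\infty$, read $1^\infty=1$; only $v=1$ contributes. ∎

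The case $q=\infty$ is that of known $\delta$. It gives $1+\min\{\rho,\kappa\}/\sqrt{\bar T}$, which recovers the square-root tolerance found by Attia and Koren. For finite $q$, the distance range enters the second term even when $\kappa<\rho$, and the first term remains even when the noise is known exactly.

## A Proof of Lemma 1

This is the analysis of Kavis et al. (2019), carried out pathwise. Let $e_t=f(\bar x_t)-f(w^\star)$. By convexity,

$$A_te_t-A_{t-1}e_{t-1}\le\nabla f(\bar x_t)\cdot\big(A_{t-1}(\bar x_t-\bar x_{t-1})+t(\bar x_t-w^\star)\big)=t\,\nabla f(\bar x_t)\cdot(x_t-w^\star).$$

Summing gives

$$e_n\le\frac1{A_n}\sum_t tg_t\cdot x_t-\bar g\cdot w^\star+N\le Rh-R\|\bar g\|+D\|\bar g\|+N,$$

which is (2).

For (3), note that $RA_nh$ is the positive part of $\mathrm{Reg}=\max_{\|z\|\le R}\sum_t tg_t\cdot(x_t-z)$. Put $d_t=t\|g_t-p_t\|$ and $r_t=\|x_t-y_{t-1}\|$. The optimality conditions for $y_t$, tested at $z$, and for $x_t$, tested at $y_t$, give

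$$tg_t\cdot(x_t-z)\le d_t\|x_t-y_t\|+\frac{Q_{t-1}}{2R}\Big(\|z-y_{t-1}\|^2-\|z-y_t\|^2-\|x_t-y_t\|^2-r_t^2\Big).$$

All distances are at most $2R$. So the terms containing $z$ sum to at most $2RQ_n$, and replacing $Q_{t-1}$ by $Q_t$ in the last two terms costs at most $4RQ_n$ in total. Moreover, with $0/0=0$,

$$d_t\|x_t-y_t\|-\frac{Q_t}{2R}\|x_t-y_t\|^2\le\frac{Rd_t^2}{2Q_t}\le R(Q_t-Q_{t-1}).$$

Therefore

$$\mathrm{Reg}\le7RQ_n-\frac1{2R}\sum_tQ_tr_t^2.$$

In the Lipschitz case, $Q_n\le2n^{3/2}(G+\sigma)$.

In the smooth case, the two query points of step $t$ are at distance $tr_t/A_t$, so $d_t\le2\beta r_t+2n\sigma$. Let $t_0\ge0$ be the last index with $Q_{t_0}\le\beta R$, and let $X^2=\sum_{t>t_0}r_t^2$. Then $Q_n\le\beta R+2\beta X+2n^{3/2}\sigma$, and

$$\mathrm{Reg}\le7\beta R^2+14\beta RX-\tfrac12\beta X^2+14Rn^{3/2}\sigma\le105\beta R^2+14Rn^{3/2}\sigma.$$

In both cases, dividing by $RA_n\ge Rn^2/2$ gives (3). ∎

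## B Proof of Lemma 2

If $\sigma=0$, take $\nu_i=0$. Otherwise consider one run, conditionally on the earlier ones. Let $\lambda=\sqrt{u/T}\le1$ and define

$$b_t=\tfrac12\|g_t-g_t'\|,\qquad a_0=\lambda\sigma,\qquad a_t=\max\{a_{t-1},b_t\},$$

$$Y_t=\frac{\lambda t\,\xi_t\cdot(w^\star-x_t)}{n(R+D)a_{t-1}},\qquad Z_t=\frac{\lambda^2b_t^2}{a_{t-1}^2}.$$

Then $|Y_t|\le1$, $0\le Z_t\le1$ and $a_n\le\sigma$.

**The sum of the $Z_t$ is surely bounded.** The ratios $\gamma_t=a_t^2/a_{t-1}^2$ are at least one, so $\sum_t(\gamma_t-1)\le\prod_t\gamma_t\le\lambda^{-2}$. Since $Z_t\le\lambda^2\gamma_t$,

$$\sum_tZ_t\le n\lambda^2+1. \tag{7}$$

**One run.** Let $\mathbb E_t$ condition on everything before the queries $g_t,g_t'$. Then $\mathbb E_tY_t=0$. The two samples are conditionally i.i.d., so $\mathbb E_t\|\xi_t\|^2=2\mathbb E_tb_t^2$ and hence $\mathbb E_tY_t^2\le2\mathbb E_tZ_t$.

Using $e^x\le1+x+x^2$ for $|x|\le1$ and $e^{-x}\le1-x/2$ for $x\in[0,1]$,

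$$\mathbb E_te^{\pm Y_t/2}\le1+\tfrac12\mathbb E_tZ_t,\qquad\mathbb E_te^{-Z_t}\le1-\tfrac12\mathbb E_tZ_t.$$

By Cauchy–Schwarz, $\mathbb E_t\exp(\pm Y_t/4-Z_t/2)\le1$. Put

$$M=\max_{t\le n}\Big|\sum_{j\le t}Y_j\Big|,\qquad\zeta=\Big(\frac M4-\frac{n\lambda^2+1}2\Big)_+.$$

The maximal inequality for nonnegative supermartingales and (7) give $\Pr(\zeta>x)\le2e^{-x}$ for $x\ge0$. Thus $\mathbb Ee^{\zeta/2}\le3$.

Since $a_t$ is nondecreasing, summation by parts gives $\sum_ta_{t-1}Y_t\le2a_nM$. Also $\lambda a_n\le\lambda\hat\sigma+\lambda^2\sigma=W(\hat\sigma)$. Therefore

$$N=\frac{n(R+D)}{\lambda A_n}\sum_ta_{t-1}Y_t\le\nu\,(R+D)W(\hat\sigma),\qquad\text{where }\ \nu=\frac{4M}{n\lambda^2}\le8+\frac{8+16\zeta}{n\lambda^2}.$$

**All runs.** Set $\zeta_i=0$ for runs that are not performed. Successive conditioning gives $\mathbb E\exp(\sum_i\zeta_i/2)\le3^{14m}$. So with probability at least $1-e^{-u}$,

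$$\sum_i\zeta_i\le2u+28m\ln3\le33u.$$

On this event, using $n\lambda^2\ge u/(84m)$ and $m\le u$,

$$\sum_i\nu_i\le112m+\frac{84m}u\,(112m+528u)\le53872\,m\le C_0m.\qquad∎$$
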